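\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\allowdisplaybreaks

\title{Parallel Resource Access under a Hard Deadline: A PTAS for Equal Delays and Inapproximability for Unequal Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user must complete a task by a deadline $T$ using independent unreliable resources, each with a success probability, a cost and a delay. She may access up to $C$ resources per round, and minimizes the expected access cost plus the probability of failure. Chen, Giovanidis, Wang and Shan treated $C=1$ and left general $C$ open. For equal delays we give a deterministic polynomial-time approximation scheme (PTAS). Both $C$ and $T$ are part of the input, and both are respected exactly. No fully polynomial scheme exists unless $\mathsf P=\mathsf{NP}$. The PTAS also applies to the time-critical testing and search problems of Agnetis, Hermans, Leus and Rostami, with any number of rounds. For unequal delays and an exact deadline, we prove that approximation within $2^{L^{1-\gamma}}$ is \textsf{NP}-hard for every fixed $\gamma\in(0,1)$, where $L$ is the input length, already for $C=2$. If the deadline may be exceeded by a factor $1+\delta$, we obtain a $(1+\epsilon)$-approximation for arbitrary delays, in quasi-polynomial time for fixed $\epsilon$ and $\delta$.
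\end{abstract}

\section{Introduction}

We study the following problem. A user has one task and $N$ resources that might execute it. Resource $i$ succeeds with probability $p_i$, costs $c_i$, and answers after a delay $d_i$. The user works in rounds, accesses at most $C$ resources in each, and stops at the first success. The rounds must fit within a deadline $T$. She wants to minimize the \emph{pseudo-cost}, which is the expected access cost plus the probability that the task is not executed.

Chen, Giovanidis, Wang and Shan~\cite{chen} introduced the case $C=1$ as a model of cache access, interest forwarding and opportunistic packet forwarding, and proposed general $C$ as a direction for further work. Parallelism is the natural response to a deadline, but it has a price: the user pays for accesses that another member of the same round makes useless. The same trade-off defines \emph{time-critical testing}~\cite{agnetis}, in which a series system must be diagnosed by $C$ testers in $T$ rounds. That problem is strongly \textsf{NP}-hard and has a fully polynomial scheme (FPTAS) for two rounds, while natural greedy and local search rules have unbounded ratios~\cite{agnetis}. For general $C$ and $T$ we know of no earlier constant-factor guarantee.

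The capacity is the main obstacle. Without it, a resource of negligible cost can be accessed at once and forgotten. With it, such a resource still needs a slot and may wait for many rounds. A dynamic program that moves forward in time would have to remember which resources are waiting.

Our results concern independent resources and the pseudo-cost objective, unless stated otherwise.
\begin{enumerate}
\item With equal delays there is a PTAS that violates neither $C$ nor $T$ (Theorem~\ref{thm:ptas}), and there is no FPTAS unless $\mathsf P=\mathsf{NP}$ (Theorem~\ref{thm:nofptas}). The PTAS covers time-critical testing and allows fees that depend on the position and size of a round. It therefore extends the batch-testing PTAS of Segev and Shaposhnik~\cite{segev} to capacities and deadlines. A variant handles time-critical search, in which exactly one resource succeeds (Corollary~\ref{cor:search}).
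\item With unequal delays and an exact deadline, approximation within $2^{L^{1-\gamma}}$ is \textsf{NP}-hard for each fixed $\gamma\in(0,1)$, where $L$ is the input length. This holds for $C=2$ and delays in $[1,1+\gamma]$ (Theorem~\ref{thm:hard}).
\item With arbitrary delays, pseudo-cost within $1+\epsilon$ of the optimum and delay at most $(1+\delta)T$ can be obtained in quasi-polynomial time, for fixed $\epsilon$ and $\delta$ (Theorem~\ref{thm:qptas}).
\end{enumerate}

The PTAS separates \emph{paying} for a resource from \emph{accessing} it. Paying early takes no slot, so the set of resources paid for can be rounded up to a member of a polynomial-size family. Given the payments, it is best to fill each slot with the most reliable waiting resource. We then optimize over all such schedules by a recursion on reliability instead of time, which never stores the waiting set.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:homo} and~\ref{sec:hetero} treat equal and unequal delays. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open.

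\section{Model and Problem Formulation}
\label{sec:model}

Let $\cN=[N]=\{1,\dots,N\}$ be the set of resources and put $q_i=1-p_i$. We number the resources so that
\[q_1\le q_2\le\dots\le q_N.\]
A smaller index thus means a more reliable resource. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
$p_i,\ c_i,\ d_i$ & Success probability, cost and delay of resource $i$\\
$c(S),\ q(S)$ & $\sum_{i\in S}c_i$ and $\prod_{i\in S}q_i$\\
$C,\ T$ & Capacity of a round, deadline\\
$B_t,\ S_t$ & Resources of round $t$, and of rounds $1,\dots,t$\\
$V(\pi),\ V^*$ & Pseudo-cost of $\pi$, optimal pseudo-cost\\
$L$ & Binary length of the input\\
$\kappa$ & $\lceil\log_{1+\epsilon}(N/\epsilon)\rceil$\\
\bottomrule
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\subsection{Assumptions}

As in~\cite{chen}, resources succeed independently and each is accessed at most once. We take rounds to be synchronous: every access in a round is paid for, and the round lasts as long as its slowest member. All data are rational, with $c_i\ge0$ and $d_i>0$. The accuracy parameters $\epsilon,\delta\le1/2$ are taken to be reciprocals of integers.

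\subsection{Parallel Resource Access Problem Formulation}

The user continues only if all earlier accesses have failed, so she can fix her rounds in advance.

\begin{definition}[Feasible strategy]
A strategy is a sequence $\pi=(B_1,\dots,B_m)$, $m\ge0$, of disjoint nonempty subsets of $\cN$. Its delay is $d(\pi)=\sum_t\max_{i\in B_t}d_i$. It is feasible if $d(\pi)\le T$ and $|B_t|\le C$ for all $t$.
\end{definition}

Write $S_t=B_1\cup\dots\cup B_t$ and $S_0=\emptyset$.

\begin{problem}[Parallel resource access]
\label{pb:main}
Find a feasible strategy minimizing
\[V(\pi)=\sum_{t=1}^m c(B_t)\,q(S_{t-1})+q(S_m).\]
\end{problem}

For $C=1$ this is the problem of~\cite{chen}. The utility, meaning expected reward minus cost, is $U=1-V$. The empty strategy shows $V^*\le1$, so a $(1+\epsilon)$-approximation of $V$ loses at most $\epsilon$ in utility.

\subsection{Applicability of the Formulation}

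For equal delays we solve a more general problem.

\begin{problem}[Access with a tariff]
\label{pb:tariff}
We are given fees $g(t,k)$ for $t,k\in[N]$ and penalties $\Lambda(s)$ for $0\le s\le N$, each a nonnegative rational or $\infty$. A strategy is admissible if all $g(t,|B_t|)$ and $\Lambda(|S_m|)$ are finite. Assuming one exists, find an admissible strategy minimizing
\[V(\pi)=\sum_{t=1}^m\bigl(g(t,|B_t|)+c(B_t)\bigr)q(S_{t-1})+\Lambda(|S_m|)q(S_m).\]
\end{problem}

\textbf{Equal delays.} Scale the common delay to $1$. Let $g(t,k)=0$ if $t\le T$ and $k\le C$, and $g(t,k)=\infty$ otherwise. Taking $\Lambda\equiv1$ gives Problem~\ref{pb:main}.

\textbf{Time-critical testing}~\cite{agnetis}. A success is now the discovery of a faulty component, and every component must be scheduled. Keep the same $g$, and let $\Lambda(N)=0$ and $\Lambda(s)=\infty$ for $s<N$.

\textbf{Batch testing}~\cite{daldal,segev}. Use the latter $\Lambda$ and let $g$ be a constant setup cost. Infinite fees can add a capacity, a deadline, or both.

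\subsection{Structural Properties}

Both of our schemes use the next two facts.

\begin{lemma}[Prepayment]
\label{lem:prepay}
Let $\emptyset=R_0\subseteq\dots\subseteq R_m$ and $\emptyset=S_0\subseteq\dots\subseteq S_m$ satisfy $c(R_t)\le\alpha\,c(S_t)$ for all $t$. If $Q_0\ge\dots\ge Q_{m-1}\ge0$, then
\[\sum_{t=1}^m c(R_t\setminus R_{t-1})Q_{t-1}\le\alpha\sum_{t=1}^m c(S_t\setminus S_{t-1})Q_{t-1}.\]
\end{lemma}
\begin{proof}
The left sum equals $\sum_{t=1}^{m-1}c(R_t)(Q_{t-1}-Q_t)+c(R_m)Q_{m-1}$. Rewrite the right sum likewise and compare terms.
\end{proof}

\begin{lemma}[Greedy filling]
\label{lem:greedy}
Let $R_1\subseteq\dots\subseteq R_n\subseteq\cN$, and let $\tau_1,\dots,\tau_n$ be distinct with $\tau_s\in R_s$. Then the \emph{greedy sequence}
\[\sigma_s=\min\bigl(R_s\setminus\{\sigma_1,\dots,\sigma_{s-1}\}\bigr)\]
is well defined. For all $r\le s$, the $r$th smallest of $\sigma_1,\dots,\sigma_s$ is at most the $r$th smallest of $\tau_1,\dots,\tau_s$. In particular, $q(\{\sigma_1,\dots,\sigma_s\})\le q(\{\tau_1,\dots,\tau_s\})$.
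\end{lemma}
\begin{proof}
The sequence exists because $|R_s|\ge s$. Fix $s$ and $k$. It suffices to show that $\sigma_1,\dots,\sigma_s$ contain at least as many members of $[k]$ as $\tau_1,\dots,\tau_s$ do. This is clear if they all lie in $[k]$. Otherwise let $j\le s$ be the last position with $\sigma_j>k$. All of $R_j\cap[k]$ was used before position $j$, so the count for $\sigma$ is $|R_j\cap[k]|+s-j$. The count for $\tau$ is no larger, since $\tau_1,\dots,\tau_j\in R_j$.
\end{proof}

\section{The Homogeneous Case}
\label{sec:homo}

This section proves our main result.

\begin{theorem}[PTAS]
\label{thm:ptas}
A deterministic algorithm finds an admissible strategy for Problem~\ref{pb:tariff} with $V(\pi)\le(1+\epsilon)V^*$ in time
\[N^{O(\epsilon^{-1}\log\epsilon^{-1})}\cdot L^{O(1)}.\]
In particular, Problem~\ref{pb:main} with equal delays and time-critical testing have a PTAS when $C$ and $T$ are part of the input.
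\end{theorem}

We round each positive $c_i$ up to an integer power of $1+\epsilon$. This multiplies the pseudo-cost of every strategy by a factor in $[1,1+\epsilon]$. Until the proof of the theorem, $c$ and $V^*$ refer to the rounded instance.

\subsection{A Small Family of Prepaid Sets}

A \emph{cost class} consists of all resources of one cost, ordered by index. A set is \emph{regular} if it meets every cost class in an initial segment.

Some optimal strategy has all $S_t$ regular. Indeed, within each class we can give the earliest positions to the smallest indices and leave the largest indices unused. This preserves every $c(B_t)$ and $|B_t|$, and increases no $q(S_t)$.

The next lemma adapts the counting argument of Chekuri and Khanna~\cite{chekuri}.

\begin{lemma}[Rounding sets upward]
\label{lem:family}
There is a family $\cF$ of $(N/\epsilon)^{O(\epsilon^{-1}\log\epsilon^{-1})}$ sets, and a map $\Phi$ from regular sets to $\cF$, such that
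\begin{enumerate}
\item $S\subseteq\Phi(S)$ and $c(\Phi(S))\le(1+4\epsilon)c(S)$;
\item $S\subseteq S'$ implies $\Phi(S)\subseteq\Phi(S')$.
\end{enumerate}
The family can be listed in time $(N/\epsilon)^{O(\epsilon^{-1}\log\epsilon^{-1})}L^{O(1)}$.
\end{lemma}
\begin{proof}
If $c(S)=0$, let $\Phi(S)$ be the set of zero-cost resources. Otherwise let $\lambda=2^{\lceil\log_2c(S)\rceil}$ and $\mu=\epsilon\lambda/\kappa$. Put into $\Phi(S)$ every resource of cost at most $\epsilon\lambda/N$. From each remaining class $\Gamma$, add the longest initial segment of total cost at most $n_\Gamma\mu$, where
\[n_\Gamma=\lceil c(S\cap\Gamma)/\mu\rceil.\]

Since $S$ is regular, $S\subseteq\Phi(S)$. We have $n_\Gamma>0$ only for classes whose members cost more than $\epsilon\lambda/N$ and at most $\lambda$. There are at most $\kappa$ such classes. Hence
\[c(\Phi(S))\le\epsilon\lambda+c(S)+\kappa\mu\le(1+4\epsilon)c(S).\]

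Let $S\subseteq S'$. The second property is clear if $c(S)=0$. Otherwise the parameters of $S'$ satisfy $\lambda'\ge\lambda$, and $\mu'$ is an integer multiple of $\mu$. Every class taken whole because of the threshold $\epsilon\lambda/N$ is again taken whole. Every other class is either taken whole for $S'$ or has $n'_\Gamma\mu'\ge n_\Gamma\mu$. Thus $\Phi(S)\subseteq\Phi(S')$.

Finally, $\lambda$ is a power of two in $[c_i,2Nc_i]$ for some $i$, which leaves $O(N\log 2N)$ choices. Given $\lambda$, the set $\Phi(S)$ is determined by at most $\kappa$ nonnegative integers with sum at most $\lambda/\mu+\kappa=\kappa(1+1/\epsilon)$. The number of such vectors is at most
\[\binom{\kappa(2+1/\epsilon)}{\kappa}\le\bigl(3(2+1/\epsilon)\bigr)^{\kappa}.\]
Let $\cF$ consist of all sets described in this way, together with the set of zero-cost resources.
\end{proof}

\subsection{Strategies as Labelled Paths}

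Number the accesses of a strategy consecutively and call the positions \emph{slots}. We build a layered graph in which each node $u$ carries a set $R(u)$.

A \emph{working node} is a tuple $(s,t,e,R)$ with $1\le t\le s\le e\le N$ and $R\in\cF$, and it carries $R$. It says that slot $s$ belongs to round $t$, that this round ends with slot $e$, and that $R$ has been paid for. The source is $o=(0,0,0,\emptyset)$. There are also \emph{idle nodes} $z_1,\dots,z_{N+1}$ with $R(z_s)=\cN$, which absorb the unused resources. The arcs and their prices $a(\cdot,\cdot)$ are:
\begin{itemize}
\item $(s,t,e,R)\to(s+1,t,e,R)$ for $s<e$, at price $0$;
\item $(s,t,s,R)\to(s+1,t+1,e,R')$ for $e>s$ and $R\subseteq R'$, at price $g(t+1,e-s)+c(R'\setminus R)$;
\item $(s,t,s,R)\to z_{s+1}$, at price $\Lambda(s)$;
\item $z_s\to z_{s+1}$, at price $0$.
\end{itemize}
The second and third rules also apply to $o$. Arcs of infinite price are omitted. The sets $R(u)$ never shrink along a path.

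\begin{definition}[Labelled path]
A labelled path is a path $u_0,\dots,u_n$ with distinct labels $\sigma_r\in R(u_r)$ on its interior nodes, $0<r<n$. Its value is
\[\sum_{r=0}^{n-1}a(u_r,u_{r+1})\,q(\{\sigma_1,\dots,\sigma_r\}).\]
It is complete if it runs from $o$ to $z_{N+1}$. A complete labelled path is greedy if its labels form the greedy sequence of $R(u_1),\dots,R(u_N)$.
\end{definition}

A complete path has $N$ interior nodes, so its labels form a permutation of $\cN$.

\begin{lemma}
\label{lem:paths}
Every complete labelled path yields an admissible strategy whose pseudo-cost is at most the value of the path. Some greedy complete path has value at most $(1+4\epsilon)V^*$.
\end{lemma}
\begin{proof}
Given a complete labelled path, let $B_t$ be the labels on the working nodes of round $t$, and let $R_t$ be the set carried by these nodes. Put $R_0=\emptyset$. The strategy $(B_t)$ is admissible, and the value of the path is
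\begin{multline}
\label{eq:value}
\sum_t\bigl(g(t,|B_t|)+c(R_t\setminus R_{t-1})\bigr)q(S_{t-1})\\+\Lambda(|S_m|)q(S_m).
\end{multline}
As $S_t\subseteq R_t$, Lemma~\ref{lem:prepay} with $\alpha=1$ and the two chains exchanged proves the first claim.

For the second, take an optimal strategy with regular sets $S_t$, and put $R_t=\Phi(S_t)$ for $t\ge1$. These sets form a chain, so together with the round sizes they define a complete path. Label its working nodes by the accesses of the strategy, and its interior idle nodes by the unused resources. By~\eqref{eq:value} and Lemmas~\ref{lem:prepay} and~\ref{lem:family}, the value is at most $(1+4\epsilon)V^*$. Prices are nonnegative, so by Lemma~\ref{lem:greedy} relabelling greedily does not increase the value.
\end{proof}

\subsection{Dynamic Programming over Reliability}

A node does not record which prepaid resources are still waiting. The following observation makes that record unnecessary. When a greedy path uses resource $k$, no prepaid resource of smaller index is waiting. The resources in $[k-1]$ therefore split at that node: those already paid for are used before it, and the others after it.

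For nodes $u,v$ with $R(u)\subseteq R(v)$ and for $0\le k\le N$, define
\[X_k(u,v)=\bigl(R(v)\setminus R(u)\bigr)\cap[k].\]
Let $f_0(u,v)=a(u,v)$ if $u\to v$ is an arc, and $f_0(u,v)=\infty$ otherwise. For $k\ge1$, put $f_k(u,v)=f_{k-1}(u,v)$ if $k\notin X_k(u,v)$. If $k\in X_k(u,v)$, put
\begin{multline}
\label{eq:dp}
f_k(u,v)=\min_x\Bigl\{f_{k-1}(u,x)\\+q\bigl(X_k(u,x)\bigr)\,f_{k-1}(x,v)\Bigr\},
\end{multline}
where $x$ ranges over the nodes with $R(u)\cup\{k\}\subseteq R(x)\subseteq R(v)$. We use the convention $0\cdot\infty=\infty$. For each such $x$ there is a partition
\begin{equation}
\label{eq:split}
X_k(u,v)=X_{k-1}(u,x)\ \sqcup\ \{k\}\ \sqcup\ X_{k-1}(x,v).
\end{equation}

\begin{lemma}[Correctness of the recursion]
\label{lem:dp}
The following hold.
\begin{enumerate}
\item If $f_k(u,v)$ is finite, it is the value of a labelled path from $u$ to $v$ with label set $X_k(u,v)$.
\item $f_N(o,z_{N+1})$ is at most the value of every greedy complete path.
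\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first claim by induction on $k$. For $k=0$ the path is a single arc. If $k\notin X_k(u,v)$, keep the path for $k-1$. Otherwise take a minimizer $x$ in~\eqref{eq:dp}, join the two paths given by induction, and label $x$ with $k$. By~\eqref{eq:split} the labels are distinct and form $X_k(u,v)$. The labels up to and including $x$ form $X_k(u,x)$, so the value is the expression in~\eqref{eq:dp}.

For the second claim, fix a greedy complete path $u_0,\dots,u_{N+1}$. Call a pair $r<s$ \emph{$k$-closed} if
\[\{\sigma_{r+1},\dots,\sigma_{s-1}\}=X_k(u_r,u_s).\]
We show by induction on $k$ that, for every $k$-closed pair, $f_k(u_r,u_s)$ is at most the value of the labelled subpath $u_r,\dots,u_s$. This suffices because $(0,N+1)$ is $N$-closed.

A $0$-closed pair has $s=r+1$, and equality holds. Let $k\ge1$. If $k\notin X_k(u_r,u_s)$, the pair is $(k-1)$-closed and induction applies. Otherwise $k=\sigma_j$ for some $r<j<s$, and all other labels of the subpath are smaller than $k$.

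Those before position $j$ belong to $R(u_j)$, hence to $X_{k-1}(u_r,u_j)$. Those after position $j$ do not belong to $R(u_j)$, since the greedy rule would have preferred them to $k$. Hence they belong to $X_{k-1}(u_j,u_s)$. By~\eqref{eq:split} both inclusions are equalities, so $(r,j)$ and $(j,s)$ are $(k-1)$-closed. Apply induction to them and take $x=u_j$ in~\eqref{eq:dp}.
\end{proof}

\begin{algorithm}[t]
\caption{Approximation scheme: homogeneous case}
\label{alg:ptas}
\begin{algorithmic}[1]
\State \textbf{Input}: $\{q_i,c_i\}_{i\in\cN}$, $g$, $\Lambda$, $\epsilon$
\State Number the resources by nondecreasing $q_i$
\State Round positive costs up to powers of $1+\epsilon$
\State List $\cF$, build the layered graph, and initialize $f_0$
\For{$k=1$ \textbf{to} $N$}
\State Compute $f_k(u,v)$ whenever $R(u)\subseteq R(v)$
\EndFor
\State Trace back a labelled path of value $f_N(o,z_{N+1})$
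\State \textbf{return} the labels of its working nodes, by round
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
If $N<1/\epsilon$, enumerate the at most $(N+1)^N$ strategies. Otherwise run Algorithm~\ref{alg:ptas}. By Lemmas~\ref{lem:paths} and~\ref{lem:dp}, its output is admissible and has ratio at most $(1+\epsilon)(1+4\epsilon)$ in the original instance. The graph has $O(N^3|\cF|)$ nodes, so the recursion evaluates $O(N^{10}|\cF|^3)$ terms. Each finite table entry is the value of a labelled path and has polynomial bit length. Rescaling $\epsilon$ by a constant finishes the proof.
\end{proof}

The recursion also handles a dependent model. In \emph{time-critical search}~\cite{agnetis}, a target lies in exactly one location, namely $i$ with probability $p_i$. All locations must be scheduled in at most $T$ rounds of size at most $C$. The objective is $\sum_tc(B_t)(1-p(S_{t-1}))$, where $p(S)=\sum_{i\in S}p_i$.

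\begin{corollary}
\label{cor:search}
Time-critical search has a PTAS with the running time of Theorem~\ref{thm:ptas}.
\end{corollary}
\begin{proof}
Use the tariff of time-critical testing and replace $q(S)$ by $1-p(S)$. This function is nonnegative, and it does not increase when an element is added or is replaced by one of smaller index. Nothing else about $q$ was used up to Lemma~\ref{lem:paths}.

Delete the working nodes with $s=N$ and $R\ne\cN$, which lie on no complete labelled path. The prices on any path from $x$ to $v$ now sum to $c(R(v)\setminus R(x))$. Replace the term minimized in~\eqref{eq:dp} by
\[f_{k-1}(u,x)+f_{k-1}(x,v)-p\bigl(X_k(u,x)\bigr)\,c\bigl(R(v)\setminus R(x)\bigr).\]
This is again the value of the joined path, and it is nondecreasing in both table entries. The proof of Lemma~\ref{lem:dp} therefore applies.
\end{proof}

\subsection{No Fully Polynomial Scheme}

The following adapts the reductions of~\cite{agnetis} to our setting, in which resources may be left unused.

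\begin{theorem}
\label{thm:nofptas}
Unless $\mathsf P=\mathsf{NP}$, Problem~\ref{pb:main} has no FPTAS, even with unit delays and $C=3$.
\end{theorem}
\begin{proof}
It is strongly \textsf{NP}-complete to decide whether positive integers $a_1,\dots,a_{3n}$ of total $A=nb$ can be split into $n$ triples of sum $b$~\cite{garey}. Put $\eta=A^{-3}$, $p_i=\eta a_i$, $c_i=p_i/2$ and $T=n$.

We have $U=\sum_tq(S_{t-1})(1-q(B_t)-c(B_t))\le p(S_m)/2$. A strategy that omits a resource thus has $U\le\eta A/2-\eta/2$. A strategy that uses all resources has $U\ge\eta A/2-\eta^2A^2/2\ge\eta A/2-\eta/4$.

A feasible strategy of the latter kind consists of $n$ triples, with sums $x_1,\dots,x_n$. Each $q(S_{t-1})$ exceeds $1-\eta\sum_{s<t}x_s$ by an amount in $[0,\eta^2A^2/2]$. Therefore
\[V=V_0+\frac{\eta^2}{4}\sum_tx_t^2+\xi,\qquad0\le\xi\le\frac{\eta^2}{4},\]
where $V_0=q(\cN)+\eta A/2-\eta^2A^2/4$. The sum of squares is $nb^2$ if all $x_t=b$, and at least $nb^2+2$ otherwise. A balanced partition, if one exists, thus beats every feasible strategy that is not balanced by at least $\eta^2/4$. Since $V^*\le1$, an FPTAS with $\epsilon=\eta^2/5$ would find one.
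\end{proof}

\section{The Heterogeneous Case}
\label{sec:hetero}

We now allow unequal delays. We first show that the exact deadline rules out any useful ratio, and then recover a ratio of $1+\epsilon$ by relaxing it.

\subsection{Inapproximability under an Exact Deadline}

\begin{theorem}
\label{thm:hard}
For every fixed $\gamma\in(0,1)$, it is \textsf{NP}-hard to approximate Problem~\ref{pb:main} within $2^{L^{1-\gamma}}$. This holds even if $C=2$, all delays lie in $[1,1+\gamma]$, and $c_i\le p_i$ for all $i$.
\end{theorem}
\begin{proof}
We may assume that $1/\gamma$ is an integer. We reduce from Vertex Cover~\cite{garey}. Let the graph have vertex set $[n]$ and at least one edge, and let $k\in[n]$ be the required size. Write out the edge list $n^2$ times in succession, obtaining $e_1,\dots,e_J$. Put $\Delta_v=1+\gamma v/n$. Each resource $i$ will have a positive integer weight $w_i$, and $q_i=M^{-w_i}$ for an integer $M>N$ chosen later.

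\emph{Data resources.} For each level $l\in[J]$ and vertex $v$, resource $(l,v)$ has cost $0$, delay $\Delta_v$, and weight
\[3J(J+1-l)+\mathbf 1[v\in e_l].\]
Let $t_l=k+n(l-1)$. Let $A_l$ be the total weight of levels $1,\dots,l-1$, plus $3Jk(J+1-l)+1$. Call a set of data resources \emph{$l$-full} if it consists of all of levels $1,\dots,l-1$ and exactly $k$ resources of level $l$, at least one of them at an endpoint of $e_l$.

A set of at most $t_l$ data resources has weight at least $A_l$ if and only if it is $l$-full. Indeed, the sum of the leading terms of the weights is maximized exactly by taking all earlier levels and $k$ resources of level $l$. Any other choice loses at least $3J$, whereas all indicator terms together equal $2J$. For a maximizing choice, reaching $A_l$ means gaining an indicator at level $l$.

\emph{Clock resources.} There are $Z=t_J$ clocks. Each has weight $H$, one more than the total data weight. Clocks $1,\dots,k$ have delay $\Delta_n$. Clock $t_l+v$ has delay $\Delta_v$, for $l<J$ and $v\in[n]$. The deadline $T$ is the sum of the clock delays. For $t\in[Z+1]$ define
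\[\rho_t=\begin{cases}(t-1)H+A_l&\text{if }t=t_l+1,\\(t-1)H&\text{otherwise,}\end{cases}\]
and put $W^*=\rho_{Z+1}$. Clock $t$ costs $M^{\rho_t-W^*}$. Since $A_l<H$, this is at most $1/M$, so $c_i\le p_i$ throughout.

Call a strategy \emph{punctual} if its total weight is at least $W^*$, and each clock $t$ in it is preceded by rounds of total weight at least $\rho_t$. The quantity $M^{W^*}V(\pi)$ is a sum of at most $Z+1\le N$ integer powers of $M$. All their exponents are nonpositive exactly when $\pi$ is punctual. Thus
\begin{equation}
\label{eq:gap}
M^{W^*}V(\pi)\ \begin{cases}\le N&\text{if $\pi$ is punctual,}\\\ge M&\text{otherwise.}\end{cases}
\end{equation}

\emph{From a cover to a strategy.} Let $X$ be a vertex cover of size $k$. Put clock $t$ in round $t$. Add the resources $(1,v)$, $v\in X$, to the first $k$ rounds, one per round. To round $t_l+v$, add $(l,v)$ if $v\notin X$ and $(l+1,v)$ if $v\in X$. The strategy is feasible. Its data after $t_l$ rounds are $l$-full for every $l$, so it is punctual.

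\emph{From a strategy to a cover.} Let $\pi$ be feasible and punctual. The data weigh less than $H$, so $\pi$ contains every clock, and clock $t$ has at least $t-1$ clocks in earlier rounds. By downward induction on $t$, the clocks occupy distinct rounds in their natural order. These rounds exhaust the deadline. Hence there are no other rounds, and no resource is slower than the clock of its round. As $C=2$, each round has at most one data resource.

By punctuality, the data of the first $t_l$ rounds weigh at least $A_l$ and so are $l$-full. Let $X_l$ be their set of $k$ vertices at level $l$. Then $X_l$ meets $e_l$. For $l<J$, rounds $t_l+1,\dots,t_l+n$ contain exactly the $n$ data resources
\[\{(l,v):v\notin X_l\}\cup\{(l+1,v):v\in X_{l+1}\}.\]
The one in round $t_l+v$ has vertex at most $v$. Summing over these rounds gives
\[\sum_{v\in X_{l+1}}v\le\sum_{v\in X_l}v.\]
Equality forces their vertices to be exactly $1,\dots,n$, which means $X_{l+1}=X_l$. The sums lie in $[1,n^2]$, so $X_l$ changes fewer than $n^2$ times. It is therefore constant over one whole copy of the edge list, and that set is a vertex cover.

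\emph{The gap.} By~\eqref{eq:gap}, any ratio below $M/N$ decides Vertex Cover. Take $M=2^{N^a}$ for a constant integer $a\ge2$. All weights and $W^*$ are polynomial in $N$, so $L\le N^{a+b}$ for a constant $b$ independent of $a$. Choose $a$ with $(a+b)(1-\gamma)<a-1$. Then $2^{L^{1-\gamma}}<2^{N^{a-1}}\le M/N$.
\end{proof}

These instances have exponentially small $V^*$. The theorem concerns relative error, and does not rule out a small additive error.

\subsection{Approximation Algorithm with a Relaxed Deadline}

We use the notion of approximation of~\cite{chen}, keeping the capacity exact.

\begin{definition}[$(\epsilon,\delta)$-optimality]
A strategy is $(\epsilon,\delta)$-optimal if its rounds have size at most $C$, its delay is at most $(1+\delta)T$, and $V(\pi)\le(1+\epsilon)V^*$.
\end{definition}

For $C=1$, the algorithms of~\cite{chen} depend polynomially on $1/\delta$. For $C=2$, time polynomial in $L$ and $1/\delta$ is impossible unless $\mathsf P=\mathsf{NP}$. In the proof above, all delays are multiples of $\gamma/n$ and $T\le2N$, so $\delta=\gamma/(3N^2)$ admits no new strategy.

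\begin{theorem}
\label{thm:qptas}
For arbitrary delays and capacity, an $(\epsilon,\delta)$-optimal strategy for Problem~\ref{pb:main} can be computed deterministically in time
\[\exp\Bigl(O\bigl(\epsilon^{-1}\delta^{-3}\log^3(L/(\epsilon\delta))\bigr)\Bigr).\]
\end{theorem}

The idea is to spend the extra time on forgetting which resources are waiting. Given many waiting resources of similar reliability, we access a $\delta$ fraction at once. This head start lets us treat the others as identical tokens and remember only their number.

\textbf{Step 1: discretization.} Delete resources with $d_i>T$. If a remaining one has $q_i=c_i=0$, accessing it alone is optimal. Otherwise $V^*\ge2^{-L}$, because a product of distinct positive input entries is at least $2^{-L}$. Apply this bound to the cost of the first round containing a resource with $q_i=0$, or to $q(S_m)$ if there is no such round.

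Replace each $q_i=0$ by $\epsilon2^{-L}/(1+c(\cN))$. This adds at most $\epsilon V^*$ to any pseudo-cost. Next round $q_i$ up to $\beta^{w_i}$, where $\beta=(1+\epsilon/N)^{-1}$ and the \emph{weight} $w_i$ is an integer. We have $0\le w_i\le(L/\epsilon)^{O(1)}$. Delete resources of weight zero, which are now useless, and number the others by nonincreasing weight. Round positive costs up to powers of $1+\epsilon$. The rounding lowers no pseudo-cost, and the optimal strategy now has pseudo-cost at most $(1+O(\epsilon))V^*$.

Finally, round each delay up to a value $D_j=(\delta T/N)(1+\delta)^j$ with $j\ge0$. There are $h=O(\delta^{-1}\log(N/\delta))$ \emph{delay classes}. The optimal strategy now has delay at most $T'=(1+2\delta)T$.

The \emph{type} of a resource consists of its delay class and $\lfloor\log_{1+\delta}w_i\rfloor$. There are $\nu=O(h\delta^{-1}\log(L/\epsilon))$ types. If $\bar w_a$ is the largest weight of type $a$, every weight of that type is at least $(1-\delta)\bar w_a$. Write $w(S)=\sum_{i\in S}w_i$.

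\textbf{Step 2: states and moves.} A state $(E,y,W)$ consists of a set $E$ of \emph{live} resources, a number $y_a$ of tokens of each type, and a \emph{credit} $W$. Initially all resources are live, and $y$ and $W$ are zero. There are two moves, each with a charge and a duration. The charge uses the credit before the move.
\begin{itemize}
\item \emph{Play.} Remove a set $B\subseteq E$ and $x_a\le y_a$ tokens of each type, where $1\le|B|+\sum_ax_a\le C$. Add $w(B)+\sum_ax_a\bar w_a$ to the credit. The charge is $c(B)\beta^W$. The duration is the largest delay of a resource or token removed.
\item \emph{Pool.} Remove from $E$ a nonempty set $H$ within one delay class $j$. Choose $k\ge0$, put $G=H\cap[k]$, and discard $H\setminus G$. Let $G$ have $n_a$ members of type $a$, and put $e_a=\lceil\delta n_a\rceil$. Add $n_a-e_a$ tokens of each type $a$, and add $w(G)-\sum_a(n_a-e_a)\bar w_a$ to the credit. The charge is $c(G)\beta^W$ and the duration is $D_j\lceil\sum_ae_a/C\rceil$.
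\end{itemize}
If $G_a$ is the part of $G$ of type $a$, then
\begin{equation}
\label{eq:token}
(n_a-e_a)\bar w_a\le(1-\delta)n_a\bar w_a\le w(G_a),
\end{equation}
so the credit never decreases. We call the members of $G$ \emph{pooled}. If $P$ is the set of resources played or pooled so far, both moves preserve the identity
\begin{equation}
\label{eq:credit}
W=w(P)-\sum_ay_a\bar w_a.
\end{equation}
The \emph{value} of a sequence of moves is its total charge plus $\beta^W$ for the final credit $W$.

\begin{lemma}
\label{lem:realize}
Every sequence of moves yields a strategy with rounds of size at most $C$, delay equal to the total duration, and pseudo-cost at most the value.
\end{lemma}
\begin{proof}
At a pool move, access $e_a$ members of $G_a$ for each $a$, in $\lceil\sum_ae_a/C\rceil$ rounds. Put the rest of $G$ in a reserve. At a play move, access $B$ and $x_a$ reserved resources of each type in one round. The reserve always holds $y_a$ resources of type $a$. By~\eqref{eq:credit}, the weight accessed after any move is at least the credit. Each accessed resource was charged at or before its access, so its charge is at least its expected cost. The final failure probability is likewise at most $\beta^W$.
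\end{proof}

\textbf{Step 3: restricting the live sets.} A \emph{box} is a set of the form
\[\{i:\ d_i=D_j,\ \ c'\le c_i\le c'',\ \ i\le k\}.\]
There are at most $N^4+1$ distinct boxes. Put
\[\ell=h(\delta^{-2}+1)(\kappa+1)+\nu/\delta.\]
A set is \emph{simple} if it is obtained from the set of all resources by removing at most $\ell$ boxes and then adding back at most $\ell$ resources. There are at most $(N+1)^{5\ell}$ simple sets.

\begin{lemma}[Simple live sets suffice]
\label{lem:simple}
In the rounded instance, let $\pi$ have rounds of size at most $C$ and delay at most $T'$. Some sequence of moves has only simple live sets, duration at most $(1+4\delta)T'$, and value at most $(1+\epsilon)V(\pi)$.
\end{lemma}
\begin{proof}
\emph{Normalization.} By exchanging resources of equal cost and delay, we may assume that each $S_t$ meets every such group in an initial segment. Put $K_0=\emptyset$ and
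\[K_t=\{i:c_i\le\epsilon\,c(S_t)/N\}\qquad(t\ge1).\]
These sets form a chain, and $c(K_t)\le\epsilon\,c(S_t)$. Call a resource \emph{dear} if it lies in $B_t\setminus K_t$ for some $t$. All other resources, including unused ones, are \emph{ordinary}. A dear resource in $K_t$ is accessed before round $t$.

Within each delay class, refill the slots held by ordinary resources in order of time. A slot of round $t$ receives the unused ordinary resource of smallest index in that class and in $K_t$. By Lemma~\ref{lem:greedy} this is possible. The resulting strategy $\pi'=(B'_t)$ has the same round sizes and durations, and $w(S'_t)\ge w(S_t)$. It has two further properties within each delay class $j$.

(i) The class-$j$ part of $S'_t\setminus K_t$ is a union of at most $\kappa$ boxes. Indeed, $S'_t\setminus K_t=S_t\setminus K_t$, since both contain only dear resources. Their costs lie in $(\epsilon c(S_t)/N,c(S_t)]$, so at most $\kappa$ costs occur, and each contributes an initial segment.

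(ii) The class-$j$ part of $B'_t$ is covered by at most $\kappa+1$ boxes contained in $S'_t$. Property (i) covers its dear members. If it has ordinary members, let $k$ be their largest index. The box $\{i\in K_t:d_i=D_j,\ i\le k\}$ contains them. The ordinary members of this box lie in $S'_t$ by the greedy rule, and its dear members were accessed earlier.

\emph{The moves.} Process the rounds $t=1,2,\dots$ of $\pi'$. First play the live members of $B'_t$. In the same move, play one token for each pooled member of $B'_t$, of the same type, as long as such tokens remain. Empty moves are skipped.

Then \emph{clean} every class $j$ that occurs in round $t$ and has now occurred in a multiple of $\delta^{-2}$ rounds of $\pi'$. To do so, let $Y$ be the set of live class-$j$ resources in $K_t$. Call a member of $Y$ \emph{needed} if $\pi'$ accesses it later. For each type with fewer than $1/\delta$ needed members in $Y$, leave those members live. Let $H$ be the rest of $Y$, and let $G$ be the set of needed members of $H$.

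All members of $Y$ are ordinary, lie in $K_t$, and are still unused by $\pi'$. The greedy rule takes them in order of index, so $G=H\cap[k]$ for some $k$. Make this pool move. No needed resource is discarded, so each resource of $\pi'$ is live or pooled when its round arrives.

\emph{Live sets are simple.} Consider class $j$ after round $t$. Suppose it was last cleaned after round $r$, with $r=0$ if it never was. Its live resources are those outside $K_r\cup S'_t$, together with at most $1/\delta$ per type left by that cleaning. In this class, $K_r$ is one box and $S'_r\setminus K_r$ is a union of at most $\kappa$ boxes. The class has occurred in at most $\delta^{-2}$ rounds since round $r$. By (ii), its part of $K_r\cup S'_t$ is a union of at most $(\delta^{-2}+1)(\kappa+1)$ boxes. Summing over classes shows that the live set is simple.

\emph{Value.} For each type $a$, the number $y_a\bar w_a$ is at most the total weight of the pooled resources of that type that $\pi'$ has not yet accessed. A pool move preserves this by~\eqref{eq:token}. When $\pi'$ accesses a pooled resource, the latter weight falls by at most $\bar w_a$, while $y_a\bar w_a$ falls by $\bar w_a$ or is already zero. By~\eqref{eq:credit}, once round $t$ has been played we have
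\[W\ge w(S'_t)\ge w(S_t).\]
Thus each dear resource is charged at most its expected cost in $\pi$, and the final term is at most $q(S_m)$. An ordinary resource is charged at most once, and not before the first round $t$ in which it belongs to $K_t$. By Lemma~\ref{lem:prepay}, these charges total at most
\[\sum_tc(K_t\setminus K_{t-1})\,q(S_{t-1})\le\epsilon V(\pi).\]

\emph{Duration.} The play moves take at most $T'$. In a pool move each $n_a$ is zero or at least $1/\delta$, so $e_a\le2\delta n_a$. Its duration is therefore at most $D_j+2\delta D_j|G|/C$. The sets $G$ are disjoint subsets of $S'_m$, so the second terms sum to at most $2\delta\sum_{i\in S'_m}d_i/C\le2\delta T'$.

Spread each first term $D_j$ evenly over the $\delta^{-2}$ rounds in which class $j$ has occurred since its previous cleaning. A round of duration $D$ receives at most
\[\delta^2\sum_{j:\,D_j\le D}D_j\le\delta(1+\delta)D\le2\delta D.\]
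The total duration is at most $(1+4\delta)T'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
Keep only states with simple live sets. Extend each state by the number of rounds of each duration $D_j$ used so far, which is at most $N$. The credit is an integer between $0$ and the total weight. The number of states is thus at most
\[(N+1)^{5\ell+\nu+h}(L/\epsilon)^{O(1)},\]
where $\ell=O(\epsilon^{-1}\delta^{-3}\log^2(L/(\epsilon\delta)))$. A move is determined by its kind, its two end states and, for a pool move, the index $k$. We can therefore list all moves and compute the least total charge to each state by shortest paths, within the stated time.

Among reachable states of duration at most $(1+4\delta)T'$, choose one of least value and apply Lemma~\ref{lem:realize}. By Step~1 and Lemma~\ref{lem:simple}, the result has pseudo-cost at most $(1+O(\epsilon))V^*$ and delay at most $(1+O(\delta))T$ in the original instance. Rescale $\epsilon$ and $\delta$ by constants.
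\end{proof}

Table~\ref{tab:results} compares the three regimes.

\begin{table}[t]
\centering
\begin{tabular}{llp{4.1cm}}
\toprule
\textbf{Delays} & \textbf{Deadline} & \textbf{Approximability of $V$}\\
\midrule
Equal & $T$ & PTAS; no FPTAS for $C=3$\\
Arbitrary & $T$ & No ratio $2^{L^{1-\gamma}}$ in polynomial time, even for $C=2$\\
Arbitrary & $(1+\delta)T$ & $1+\epsilon$ in quasi-polynomial time\\
\bottomrule
\end{tabular}
\caption{Results for Problem~\ref{pb:main}, with $\epsilon,\delta,\gamma$ fixed. Lower bounds assume $\mathsf P\ne\mathsf{NP}$.}
\label{tab:results}
\end{table}

\section{Related Work}
\label{sec:related}

The closest theoretical work is on testing series systems in batches. With a setup cost per batch and no capacity or deadline, Daldal et al.~\cite{daldal} obtained a constant ratio and Segev and Shaposhnik~\cite{segev} a PTAS. Harris, Nagarajan and Tan~\cite{harris} obtained ratio $5+\epsilon$ for tree-structured costs with a batch capacity and no deadline. Theorem~\ref{thm:ptas} improves that ratio to $1+\epsilon$ when the tree describes a single setup cost plus individual test costs. Agnetis et al.~\cite{agnetis} introduced the time-critical problems, and noted that the algorithms of~\cite{daldal,segev} do not appear to extend to them. Wang~\cite{wang} recently gave an FPTAS for a two-round problem with unequal durations and no capacity.

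On the application side, Etzioni et al.~\cite{etzioni} studied the querying of unreliable information sources under time and cost constraints. Cohen et al.~\cite{cohen} studied the choice of caches to query in a single round, and Chen et al.~\cite{chen} the sequential problem. Dughmi et al.~\cite{dughmi} consider Pandora's box with capacitated batches and setup costs. They show that deciding whether positive utility is attainable is \textsf{NP}-hard, even with a common prize. This is consistent with Theorem~\ref{thm:ptas}, whose relative guarantee is on $V$ and not on $U$.

Several of our tools have precedents. Lemma~\ref{lem:family} uses the counting argument of~\cite{chekuri}, and compressed families of states underlie the approximate dynamic programs of~\cite{segev,aouad}. Recursion~\eqref{eq:dp} has the form of the Floyd--Warshall algorithm~\cite{floyd}. Splitting a schedule at its job of lowest priority is the method of Baptiste~\cite{baptiste} for jobs of equal length. Our contribution is to create such a priority structure through prepayment, and to optimize the payments within the same recursion. Pooling is in the spirit of linear grouping for bin packing~\cite{vega}.

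\section{Conclusion and Perspective}
\label{sec:conclusion}

With equal delays, parallel resource access has a PTAS for arbitrary capacity and deadline, as do time-critical testing and search. With unequal delays and an exact deadline, the pseudo-cost is hard to approximate within an almost exponential factor. Any fixed relaxation of the deadline restores a ratio of $1+\epsilon$, in quasi-polynomial time.

We have not obtained a polynomial-time $(\epsilon,\delta)$-scheme for unequal delays, and this is the main question left. Our inapproximability proof uses many distinct delays, so the case of a fixed number of delays with an exact deadline is also open. Finally, the exponents in our running times are large and we report no experiments. It would be useful to know whether Theorem~\ref{thm:ptas} can be achieved in time $f(\epsilon)L^{O(1)}$.

\end{document}
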